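# THE COST OF A GROWING POOL: SAMPLE COMPLEXITY BOUNDS FOR NOISE-FREE GENERATE AND SELECT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In generate-and-select optimization, a generator adds up to $r$ candidates per round to a cumulative pool, and a selector evaluates one. The existing analysis assumes that, with probability at least $p$, the pool contains a candidate closing an $\alpha$ fraction of the remaining gap. We study what this assumption alone guarantees when evaluations are exact. Let $K=\Theta(\log(1/\epsilon))$ be the number of $\alpha$-improvements that shrink the gap by a factor $\epsilon$. For fixed $r\ge3$, $\alpha$ and $p$, the minimax number of evaluations needed to do so with probability $1-\delta$ is $(K/\delta)^{r\pm O(\log r)}$, provided $e^{-cK}\le\delta\le c$ for a constant $c>0$. The lower bound holds for every selector and rules out exponential convergence. The upper bound uses only comparisons and gives almost-sure convergence at a stretched-exponential rate. The minimax expected number of evaluations has a sharp threshold: it is polylogarithmic in $1/\epsilon$ for $r\le2$ and at least a power of $1/\epsilon$ for $r\ge3$.

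## 1 INTRODUCTION

When proposing a candidate is cheaper than evaluating it, an optimizer can propose several and keep the unused ones. The generate-and-select (GAS) framework of Anonymous (2027) builds on this idea. Its analysis assumes that the accumulated pool regularly offers a fixed fractional improvement. For every selector, it bounds expected simple regret after $T$ rounds by a constant times

$$e^{-c\alpha pT}\,\mathbb E[\text{initial gap}]+\frac{\mathbb E[L_T]}{\alpha T},$$

where $L_T$ is the cumulative improvement that the selector has missed.

The two terms suggest very different costs. An ideal selector has $L_T=0$ and reaches accuracy $\epsilon$ in $O(\log(1/\epsilon))$ evaluations. If a selector can miss even one improvement, the bound is of order at least $1/T$ and certifies only a cost polynomial in $1/\epsilon$. This leaves a basic question: *How close to the ideal selector can one get by observing evaluations?*

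The difficulty comes from placing the assumption on the pool. While one good candidate remains unevaluated, the generator owes nothing further, and its proposals can bury that candidate. Evaluating in arrival order may therefore multiply the elapsed time by about $r$ per improvement. We show that a polylogarithmic cost is nevertheless attainable, and that its degree must grow like $r$.

**Contributions.** All results concern exact evaluations, one per round, with no structure imposed on the objective.

- **Lower bound.** For each $r\ge3$, we construct an instance on which every selector converges subexponentially almost surely. For small $\delta\ge e^{-cK}$, it forces $\Omega((K/\delta)^{r-2\ln r})$ evaluations.
- **Upper bound.** We give a randomized selector that needs $\widetilde O(K^{r+O(\log r)}\delta^{-(r-1)}/p)$ evaluations. It uses no surrogate and knows only $r$.
- **Threshold.** The minimax expected cost is polylogarithmic in $1/\epsilon$ exactly when $r\le2$.

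## 2 RELATED WORK

**Optimization with improving generators.** The closest work is Anonymous (2027), from which we take the model, the assumption and the division of the gap into geometric levels. Such divisions go back to the fitness-level method (Wegener, 2002). Fackeldey & Schütte (2026) and Ren et al. (2026) obtain hitting times linear in the number of levels for generative loops. They require fresh proposals to improve with a given probability, so there is no need to search a backlog. Dughmi et al. (2026) keep unverified candidates, but these are independent and carry informative scores, and the policy decides when to generate.

**Growing action sets and exact evaluations.** Ballooning bandits show that arriving arms can preclude sublinear cumulative regret (Ghalme et al., 2021). In that model, finding the best arm does not force a better one to arrive. For noise-free Matérn objectives on a fixed domain, minimax simple regret is polynomial in $T$ (Bull, 2011; Iwazaki, 2025). Our faster rate comes from the generator assumption and requires no smoothness.

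**Records and restarts.** Our lower bound builds on the classical distribution of record times (see Galambos & Seneta, 1975). Our selector borrows the wait-for-a-record rule from the secretary problem (Ferguson, 1989) and restarts at growing scales from Luby et al. (1993). The exponent $1/(r-1)$ is the survival exponent of a ball in the Ross–Littlewood urn (Ross, 2010). The facts we need are proved below.

## 3 PROBLEM SETTING

We use the sequential model of Anonymous (2027). An *instance* consists of a prior on bounded objectives $f$ over a countable domain, a finite nonempty evaluated initial pool $\mathcal X_0$, and a generator. In round $t$, the generator adds at most $r$ candidates to form $\mathcal X_t$. The selector then observes $f$ at one point of $\mathcal X_t$. Repeated evaluations are allowed.

Let $f^\dagger$ be the supremum of $f$ over points reachable under some selector. Let $\Delta_t$ be $f^\dagger$ minus the best value observed by the end of round $t$, and suppose $\Delta_0>0$. The history $\mathcal F_t$ before round $t$ includes the selector's past random choices.

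**Improvement assumption.** There are $\alpha\in(0,1)$ and $p\in(0,1]$ such that, whenever $\Delta_{t-1}>0$,

$$\mathbb P\Big(\max_{x\in\mathcal X_t}f(x)\ge f^\dagger-(1-\alpha)\Delta_{t-1}\ \Big|\ \mathcal F_t,f\Big)\ge p. \tag{1}$$

For $\epsilon\in(0,1)$, define

$$\tau_\epsilon=\min\{t:\Delta_t\le\epsilon\Delta_0\},\qquad K=\Big\lceil\frac{\ln\epsilon}{\ln(1-\alpha)}\Big\rceil .$$

The *sample complexity* $T^*(\epsilon,\delta)$ is the least $T$ for which some selector has $\mathbb P(\tau_\epsilon>T)\le\delta$ on every instance satisfying (1).

The *level* of $x$ is $\sup\{k\in\mathbb Z:f^\dagger-f(x)\le(1-\alpha)^k\Delta_0\}$. At time $t$, meaning the end of round $t$, let $V_t$ be the highest level in the pool and $M_t$ the highest evaluated level. Time $t$ is *tight* if $M_t=V_t$. At a tight time with positive gap, (1) forces $V$ to increase in the next round with probability at least $p$. In general, the selector cannot tell whether a time is tight.

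## 4 SWEEP AND RESTART

Our selector samples the backlog at random. Whenever it finds a record, it guesses that the time is tight and starts a smaller search of the new arrivals. A second search handles the possibility that a better candidate arrived during sampling.

Let $r\ge2$. Each round has $r$ *slots* holding its proposals. Empty slots, and slots of rounds $t\le0$, hold copies of an initial point.

**Sweeps.** Let $W$ be a fixed set of slots, let $b,m$ be integers with $5\le m\le b\le|W|/m$, and let $\mathsf A$ be a routine. The routine $\mathsf{Sweep}(W,b,m,\mathsf A)$ draws $b$ slots of $W$ uniformly without replacement, one at a time, and evaluates each. Put $i_0=\lceil b/m\rceil$. A *late record* is a draw after the $i_0$-th whose value strictly exceeds all earlier draws of this sweep. The sweep pauses to call $\mathsf A$ after draw $i_0$ and after each of the first $m^2$ late records. Evaluations made by $\mathsf A$ do not count as draws.

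**Recursive search.** Put $m=20r$, $\lambda=1+1/m$ and $u_0=2m^2$. We define two routines together.

- $\mathsf{Run}(B)$ executes $\mathsf{Cycle}(B\lambda^{-j})$ for all $j\ge1$ with $B\lambda^{-j}\ge u_0$, smallest argument first.
- $\mathsf{Cycle}(u)$ does nothing if $u<u_0$. Otherwise its *window* $W$ consists of the slots of the last $\lfloor u\rfloor$ rounds. With $b=\lfloor(1-4/m)u/m\rfloor$, it executes $\mathsf{Sweep}(W,b,m,\mathsf{Run}(u/m^4))$ and then executes $\mathsf{Cycle}(u/m)$ twice.

By induction, $\mathsf{Run}(B)$ lasts at most $B$ rounds and $\mathsf{Cycle}(u)$ at most $u/m$. Indeed, $\sum_{j\ge1}\lambda^{-j}=m$ and

$$b+(m^2+1)u/m^4+2u/m^2\le u/m .$$

**The selector.** Act arbitrarily for $t_0$ rounds, where $t_0$ is a large constant depending on $r$. Then proceed in stages. For a stage starting at time $t$, put $n=\lceil\ln t\rceil$, $b=\lfloor t/n^2\rfloor$ and $d=\lfloor b/n\rfloor$.

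1. **Search the backlog.** Let $W$ contain the slots of rounds $1,\dots,t$ that were not drawn by the outer sweep of an earlier stage. Execute $\mathsf{Sweep}(W,b,n,\mathsf{Run}(b/n^3))$.
2. **Search new arrivals.** Evaluate $d$ slots drawn uniformly without replacement from those that arrived during step 1. Then execute $\mathsf{Cycle}(d)$.
3. **Collect.** Evaluate the next $d$ slots in arrival order, starting from round 1 in the first stage and resuming in later stages.

For large $t_0$, these steps take at most $b+2d$, $2d$ and $d$ rounds. Pad the stage with repeated evaluations to exactly $b+5d$ rounds.

## 5 THEORETICAL ANALYSIS

This section states and interprets the bounds. Section 7 contains the proofs.

### 5.1 Exponents

Put $\Gamma_r=r+1+4\ln(20r)$. For $r\ge3$, define $\beta_r\in(0,1)$ by

$$\int_1^r y^{\beta_r-2}\,dy=1,\qquad\text{equivalently}\qquad r^{\beta_r-1}=\beta_r. \tag{2}$$

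The solution exists and is unique, because the integral increases from $1-1/r$ at $\beta=0$ to $\ln r>1$ at $\beta=1$. For example, $\beta_3\approx0.826$, $\beta_4=1/2$ and $\beta_{10}\approx0.137$.

For $r\ge4$, the inequality $r^2\le2^r$ gives $\beta_r\le2/r$. Hence

$$1/\beta_r=re^{-\beta_r\ln r}>r-2\ln r. \tag{3}$$

This also holds for $r=3$, where the right side is below one.

### 5.2 Main results

**Theorem 1 (Lower bound).** *Let $r\ge3$, $\alpha\in(0,1)$ and $\beta\in(\beta_r,1)$. There is an instance with $f^\dagger=\Delta_0=1$ that satisfies (1) with $p=1$ under every selector. Its generator is a deterministic function of past selections. On this instance every selector satisfies*

$$\mathbb P(\tau_\epsilon>T)\ge c\min\{1,KT^{-\beta}\}\qquad\text{whenever }T\ge C\text{ and }K\ge C\ln T, \tag{4}$$

*where $c,C>0$ depend only on $r$ and $\beta$. Moreover, almost surely $\Delta_T\ge\exp(-T^\beta)$ for all large $T$.*

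**Theorem 2 (Upper bound).** *Let $r\ge2$. On every instance satisfying (1), the selector of Section 4 satisfies*

$$\mathbb P(\tau_\epsilon>T)\le(\ln T)^C\Big(\frac{K^{\Gamma_r}}{pT}\Big)^{1/(r-1)}\qquad\text{for all }\epsilon\in(0,1),\ T\ge C, \tag{5}$$

*where $C$ depends only on $r$. Moreover, for every $\kappa<1/\Gamma_r$, almost surely $\Delta_T\le\Delta_0\exp(-T^\kappa)$ for all large $T$.*

**Corollary 3 (Sample complexity and threshold).** *Fix $r$, $\alpha$ and $p$. There are constants $c,C>0$ with the following properties.*

*(a) If $r\ge3$ and $e^{-cK}\le\delta\le c$, then*

$$c\,(K/\delta)^{r-2\ln r}\le T^*(\epsilon,\delta)\le C\,(K/\delta)^{r+2+4\ln(20r)}.$$

*(b) If $r\le2$, one selector has $\mathbb E[\tau_\epsilon]\le CK^C$ on every instance satisfying (1). If $r\ge3$, there is such an instance on which every selector has $\mathbb E[\tau_\epsilon]\ge c\,\epsilon^{-c}$ for all $\epsilon\in(0,1)$.*

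### 5.3 Interpretation

**How far the GAS guarantee can be improved.** The polynomial dependence on $1/\epsilon$ can be made polylogarithmic without a surrogate. The best almost-sure rate guaranteed by (1) has the form $\exp(-T^{1/(r\pm O(\log r))})$. For $r\ge3$, the ideal selector's exponential rate is unattainable, even with knowledge of the prior and the generator.

Expected regret conceals this behavior. Taking $K$ of order $\ln T$ in (4) shows that rare slow runs keep $\mathbb E[\Delta_T]$ above a negative power of $T$.

**Pool and batch assumptions.** Suppose (1) held for the newest batch alone. Evaluating a uniformly random new proposal would then give $\mathbb E[\Delta_T]\le(1-\alpha p/r)^T\,\mathbb E[\Delta_0]$. Placing the assumption on the pool thus moves $r$ from a factor in the cost to its exponent.

## 6 CONCLUSION

Under the improvement assumption alone, noise-free generate-and-select has polylogarithmic sample complexity, with a degree asymptotic to the number of proposals per evaluation. Its expected cost remains polylogarithmic with two proposals and fails to do so with three.

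These are worst-case results for a protocol in which generation cannot be paused. The hard prior is not Gaussian, so it does not contradict the Gaussian-process specialization of Anonymous (2027). Our selector has large constants and is intended to establish a rate. Open questions include the $O(\log r)$ gap between the exponents, the possibility of exponential convergence at $r=2$, and the threshold for batched evaluations.

## 7 THEORETICAL DETAILS AND PROOFS

### 7.1 Proof of the lower bound

**Proof strategy.** Between tight times, candidates receive independent random levels. We show that evaluating in arrival order is the fastest way to reach the next tight time, and that even this has a heavy-tailed duration.

#### 7.1.1 Arrival order is optimal for independent marks

Let $Y_1,Y_2,\dots$ be i.i.d. positive integers, called *marks*. At step $t$, a rule opens one unopened index in $\{1,\dots,rt\}$, chosen using the marks already opened. The sequence *survives $n$ steps* if, after every step $t\le n$, all opened marks are strictly below $\max_{s\le rt}Y_s$.

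**Lemma 4.** *Opening index $t$ at step $t$ minimizes the probability of surviving $n$ steps.*

*Proof.* It suffices to consider deterministic rules. We use backward induction. Suppose the rule opens the smallest unopened index at every step after $t$, including steps after $n$. Condition on the first $t-1$ choices and their marks. The remaining schedule is then deterministic, and the unopened marks are i.i.d. The schedule can be sorted by finitely many exchanges of a pair $i<j$ in which $j$ is opened first. Each exchange is feasible. We show that it cannot increase the survival probability.

Fix all marks except $Y_i$ and $Y_j$. Before $j$ arrives, neither index is opened. The survival conditions for those steps therefore have an indicator $F(Y_i)$, with $F$ nondecreasing.

Once $j$ has arrived, the pool maximum is symmetric in the two marks. The remaining conditions have an indicator $G(u,v)$, where $u$ is the mark opened first and $v$ the mark opened second. Both schedules have the same $F$ and $G$. For $y>y'$ we have $G(y',y)\ge G(y,y')$, since opening the smaller mark first cannot raise the opened maximum.

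Sum over the two equally likely assignments of $\{y,y'\}$ to $\{i,j\}$. The original survival indicators minus the exchanged ones total

$$\big(F(y)-F(y')\big)\big(G(y',y)-G(y,y')\big)\ge0 .$$

Equal marks contribute zero. This completes the induction. ∎

#### 7.1.2 A heavy tail for arrival order

**Lemma 5.** *For $\beta\in(\beta_r,1)$, there is a mark distribution with an exponentially decaying tail under which every rule has survival probability at least $cn^{-\beta}$ for all $n\ge1$.*

*Proof.* By (2), we can choose $\zeta\in(0,1)$ so that

$$w\int_{1+\zeta}^r y^{\beta-2}\,dy\ge1,\qquad w=e^{-\zeta}-e^{-1/\zeta}.$$

Put $A=2/\zeta^2$ and $\xi=\zeta/(rA)$. For independent standard exponentials $E_s$, set

$$Y_s=1+\big\lfloor\xi^{-1}\max\{0,\ln(A/E_s)\}\big\rfloor .$$

Then $\mathbb P(Y_s>k)\le Ae^{-\xi k}$ for integers $k\ge1$. By Lemma 4, we need only treat arrival order.

Call integers $1=s_0<\dots<s_j$ *admissible* if $s_{j-1}\le n<s_j$ and $(1+\zeta)s_k\le s_{k+1}\le rs_k$ for all $k<j$. Consider the event that the successive minima of $E_1,\dots,E_{s_j}$ occur exactly at these indices. On this event their values $e_0>\dots>e_j$ have the unnormalized density

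$$\exp\Big(-\sum_{k<j}(s_{k+1}-s_k)e_k-e_j\Big)=\exp\Big(-\sum_{k\le j}\nu_kd_k\Big).$$

Here $d_k=e_k-e_{k+1}$ and $\nu_k=s_{k+1}-1$ for $k<j$, while $d_j=e_j$ and $\nu_j=s_j$. Restrict further to $\zeta\le\nu_kd_k\le1/\zeta$ for every $k$. The resulting event has probability

$$\prod_{k\le j}\frac{w}{\nu_k}=w\prod_{k<j}Q(s_k,s_{k+1}),\qquad Q(s,s')=\frac{ws}{s'(s'-1)}. \tag{6}$$

This event implies survival. Since $s_k\le\nu_k\le rs_k$, we have

$$e_k\le\frac1\zeta\sum_{l\ge k}\frac1{s_l}\le\frac A{s_k},\qquad d_k\ge\frac{\zeta}{rs_k}\ge\xi e_k .$$

Thus $e_0\le A$ and $e_{k+1}\le e^{-\xi}e_k$, so the marks $Y_{s_k}$ strictly increase. At a step $t\le n$ with $s_k\le t<s_{k+1}$, the largest opened mark is $Y_{s_k}$. The larger mark $Y_{s_{k+1}}$ has already arrived, because $s_{k+1}\le rt$.

It remains to sum (6). Using $1/(s'(s'-1))=\int_{s'-1}^{s'}x^{-2}dx$, we obtain, for every integer $s\ge1$,

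$$\sum_{(1+\zeta)s\le s'\le rs}Q(s,s')\Big(\frac{s'}s\Big)^\beta\ge w\int_{(1+\zeta)s}^{rs}\frac s{x^2}\Big(\frac xs\Big)^\beta dx\ge1 .$$

Apply this repeatedly from $s_0=1$, stopping each sequence when it exceeds $n$. This gives $\sum s_j^\beta\prod_{k<j}Q(s_k,s_{k+1})\ge1$, where the sum is over admissible sequences. Their events are disjoint and $s_j\le rn$. Hence the survival probability is at least $w(rn)^{-\beta}$. ∎

#### 7.1.3 The instance

Fix $\beta'\in(\beta_r,\beta)$. Draw independent marks $Y_{t,i}$, for $t\ge1$ and $1\le i\le r$, from the distribution that Lemma 5 gives for $\beta'$.

A *selection history* $\omega$ lists the slot, or the initial point, chosen in each past round. The domain consists of one initial point and all pairs $(\omega,i)$ with $1\le i\le r$. After history $\omega$, the generator proposes $(\omega,1),\dots,(\omega,r)$.

We assign levels recursively in the length of $\omega$. The initial point has level zero, so time zero is tight. If $\omega$ has length $t-1$, let $v$ be the pool level at the last tight time along $\omega$, and give $(\omega,i)$ level $v+Y_{t,i}$. Set

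$$f(x)=1-(1-\alpha)^{\operatorname{level}(x)}.$$

The marks determine $f$ on the whole domain, so this defines a prior that does not depend on the selector.

After generation in round $t$, the pool always contains a level above $M_{t-1}$. If time $t-1$ is tight, the new proposals supply one. Otherwise one is already present. Evaluating in arrival order therefore reaches arbitrarily high levels, so $f^\dagger=\Delta_0=1$. It follows that the assigned levels agree with Section 3 and that (1) holds with $p=1$.

#### 7.1.4 Combining the epochs

An *epoch* runs from one tight time to the next. Condition on the selector's randomness and on all marks that arrived before an epoch begins. The later marks are still i.i.d., and every new candidate has a higher level than every candidate from before the epoch.

Until the epoch ends, the selector therefore acts as a rule from Section 7.1.1, except that it may waste rounds. Opening an extra mark in a wasted round, and ignoring the result, can only shorten survival. By Lemma 5, the epoch lasts more than $T$ rounds with conditional probability at least $cT^{-\beta'}$.

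Choose an integer $H=\Theta(\ln T)$ so that, with probability at least $1-T^{-2}$, all marks of the first $T$ rounds are at most $H$. If this holds and one of the first $N$ epochs lasts more than $T$ rounds, then $V_T\le NH$. Consequently,

$$\mathbb P(V_T>NH)\le\exp(-cNT^{-\beta'})+T^{-2}. \tag{7}$$

For $K\ge2H$, take $N=\lfloor(K-1)/H\rfloor\ge K/(2H)$. The event $V_T\le K-1$ implies $\tau_\epsilon>T$. Since $\beta'<\beta<1$, (7) gives (4) for all large $T$.

Next take $N=\lceil T^{\beta'}\ln^2T\rceil$. The right side of (7) is then summable. By Borel–Cantelli, $V_T=O(T^{\beta'}\ln^3T)$ almost surely. Since $\Delta_T\ge(1-\alpha)^{V_T}$, Theorem 1 follows. ∎

### 7.2 Proof of the upper bound

**Proof strategy.** We first force the pool level up to $K$. One sweep either starts a recursive search at a tight time with a controlled probability, or is overtaken by a better arrival. Both outcomes yield progress. Step 3 of the selector then converts pool level into evaluated level.

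#### 7.2.1 Potential and covering windows

Condition on $f$ and the initial data. Cap all levels at $K$, and define $V_t$, $M_t$ and tightness using the capped levels. Constants in this subsection depend only on $r$. Set

$$Z_t=e^{-V_t/K}\,\mathbf 1\{V_t<K\}.$$

This potential is nonincreasing, and an increase of $V$ multiplies it by at most $1-1/(2K)$.

A routine has *gain* $g$ if, given the history at its start, the expected final potential is at most $1-g$ times the starting potential. Every routine has gain zero. Consecutive routines with gains $g_i$ together have gain $1-\prod_i(1-g_i)$.

A set of slots *covers* at time $t$ if that time is tight or the set contains a slot of level $V_t$. We repeatedly use the following fact.

**(C)** *If $V_t>V_s$, or if some time in $[s,t]$ is tight, then any set containing the slots of rounds $s+1,\dots,t$ covers at time $t$.*

Indeed, if $V_t>V_s$, a slot of level $V_t$ arrived in those rounds. Otherwise $V$ is constant on $[s,t]$ and tightness persists.

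#### 7.2.2 The gain of a sweep

**Lemma 6.** *Suppose $W$ covers when $\mathsf{Sweep}(W,b,m,\mathsf A)$ starts, and $\mathsf A$ has gain $a$ from every tight time. Let the sweep be followed by a routine $\mathsf B$ that has gain $g$ whenever $V$ increased during the sweep. Together they have gain*

$$(1-4/m)\min\{ab/|W|,\ g\}.$$

*Proof.* Let $x$ be the probability that some call of $\mathsf A$ starts at a tight time. Let $y$ be the probability that no call does and $V$ increases during the sweep. Conditioning at the first tight call, or at the start of $\mathsf B$, shows that the total gain is at least $xa+yg$.

The draws are a uniform ordered sample from a fixed set, so draw $i$ is a strict record with probability at most $1/i$. The expected number of late records is at most $b/i_0\le m$. Hence there are $m^2$ or more with probability at most $1/m$.

Let $v$ be the starting pool level. For $i_0<i\le b$, consider the moment just before draw $i$, after that round's proposals have arrived. Let $H_i$ be the event that, at this moment, the pool level is still $v$, no call has started at a tight time, and fewer than $m^2$ late records have occurred. Then

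$$\mathbb P(H_i)\ge1-x-y-1/m .$$

On $H_i$ the sweep did not start at a tight time, since its first call would then have been tight. Thus $W$ contains a slot of level $v$. No such slot has been drawn. A first such draw by index $i_0$ would make the first call tight, and a later one would be a late record triggering a tight call.

Given $H_i$, draw $i$ therefore triggers the first tight call with probability at least $1/|W|$. These events are disjoint in $i$. With $\pi=(b-i_0)/|W|$, we obtain $x\ge\pi(1-x-y-1/m)$, or

$$\frac{1+\pi}{\pi}\,x+y\ge1-\frac1m .$$

Hence $xa+yg\ge(1-1/m)\min\{a\pi/(1+\pi),g\}$. The lemma follows from $(1-2/m)b/|W|\le\pi\le1/m$. ∎

#### 7.2.3 The gain of the recursive search

Write $\Gamma=\Gamma_r=r+1+4\ln m$, where $m=20r$.

**Lemma 7.** *There are constants $h_0\in(0,1/2]$ and $C_0\ge u_0$ with the following property. Put $T_0=C_0K^\Gamma/p$. If $u\ge u_0/p$ and the window of $\mathsf{Cycle}(u)$ covers at its start, then the cycle has gain*

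$$h(u)=h_0\min\{1,(u/T_0)^{1/\Gamma}\}.$$

*Proof.* We first choose the constants. Since $\lambda^{1/\Gamma}\le1+1/(m\Gamma)$ and $e^{-z}\ge1-z$,

$$\sum_{j\ge1}(m^{-4}\lambda^{-j})^{1/\Gamma}=\frac{m^{-4/\Gamma}}{\lambda^{1/\Gamma}-1}\ge m(\Gamma-4\ln m)=m(r+1).$$

Also $(1-9/m)(r+1)>r$. So there is a $J$ for which the sum $S$ of the first $J$ terms satisfies $(1-9/m)S>mr$. Choose $h_0\in(0,1/2]$ so that

$$(1-9/m)(1-e^{-Sh})\ge mrh\qquad\text{for }0\le h\le h_0. \tag{8}$$

Put $U=u_0m^4\lambda^J$ and $C_0=U(16mr)^\Gamma$. For $u\ge u_0/p$, the cycle's parameters satisfy

$$m/p\le b\le|W|/m,\qquad b/|W|\ge(1-5/m)/(mr). \tag{9}$$

*Base case: $u_0/p\le u\le U/p$.* We may assume that the starting pool level $v$ is below $K$. Because the window covers, $M$ reaches $v$ by draw $\lfloor b/2\rfloor$ with probability at least $\lfloor b/2\rfloor/|W|\ge1/(4mr)$.

From then on, every time is tight until $V$ exceeds $v$, and at least $1/p$ rounds remain. By (1), $V$ exceeds $v$ by the end of the cycle with conditional probability at least $1-1/e>1/2$. The gain is therefore at least

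$$\frac1{16mrK}=\frac{(U/C_0)^{1/\Gamma}}{K}\ge h(u).$$

*Inductive step: $u>U/p$.* We induct on $\lceil\log_2u\rceil$. The arguments $u/m$ and $um^{-4}\lambda^{-j}$, for $1\le j\le J$, lie in $[u_0/p,u/2]$, so the claim applies to them. Write $h=h(u)$, and note that $h(zu)\ge z^{1/\Gamma}h$ for $z\le1$.

Suppose $\mathsf{Run}(B)$ starts at a tight time. Before it calls $\mathsf{Cycle}(B\lambda^{-j})$, at most $\sum_{i>j}B\lambda^{-i}/m=B\lambda^{-j}$ rounds have passed. By (C), each of these cycles has a covering window. In particular, $\mathsf{Run}(u/m^4)$ has gain $a=1-e^{-Sh}$ from a tight time. Equations (8) and (9) give

$$(1-4/m)\,ab/|W|\ge h .$$

Now suppose $V$ increases during the sweep. The whole cycle lasts at most $u/m$ rounds, so by (C) both closing calls of $\mathsf{Cycle}(u/m)$ have covering windows. Each has gain at least $m^{-1/\Gamma}h\ge e^{-1/4}h$. Since $h\le1/2$, together they have gain $g=\frac32e^{-1/4}h$. As $m\ge40$, we have $(1-4/m)g\ge h$. Lemma 6 completes the induction. ∎

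For $B\ge T_0$, the routine $\mathsf{Run}(B)$ contains $\lfloor\log_\lambda(B/T_0)\rfloor$ cycles with argument at least $T_0$. From a tight time it therefore has gain at least

$$1-2(T_0/B)^{h_0/\ln\lambda}. \tag{10}$$

#### 7.2.4 Summing over stages

Stage boundaries are deterministic. Let $D(t)$ be the sum of $d$ over the stages completed by time $t$. A stage starting at $t$ has length $o(t)$ and satisfies $d/(b+5d)\sim1/\ln t$. Hence $D(t)=\Theta(t/\ln t)$ for large $t$. The set $W$ in step 1 has size

$$|W|=(r-1)t+t_0+5D(t)=(r-1)t\,\big(1+O(1/\ln t)\big).$$

It always covers, because every pool point outside it has been evaluated.

Fix a large $T$ and put $T_1=T_0(\ln T)^{C_1}$. Choose the constant $C_1$ large enough that each stage starting in $[T_1,T]$ has $d\ge T_0$ and, by (10), $\mathsf{Run}(b/n^3)$ has gain $1-1/n$ from a tight time.

Suppose $V$ increases during step 1 of such a stage. Among the at most $2rb$ slots that arrived in this step, one has the current pool level. Step 2 draws it with probability at least $d/(2rb)\ge1/(4rn)$. In that case, either $V$ increases during the $d$ draws or they end at a tight time. By (C), the window of $\mathsf{Cycle}(d)$ covers. So step 2 has gain $h_0/(4rn)$, which for large $t_0$ is at least $n^{-2}\ge b/|W|$.

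Let $t'=t+b+5d$ be the end of the stage. By Lemma 6, the stage has gain at least

$$\Big(1-\frac5n\Big)\frac b{|W|}\ge\frac1{r-1}\int_t^{t'}\Big(1-\frac C{\ln s}\Big)\frac{ds}s .$$

If $T>4T_1$, the stages contained in $[T_1,T]$ include all of $[2T_1,T/2]$. Their gains sum to at least $\ln(T/T_1)/(r-1)-O(\ln\ln T)$. Since $Z_0=1$,

$$\mathbb P(V_T<K)\le e\,\mathbb E[Z_T]\le(\ln T)^{C}(T_0/T)^{1/(r-1)}. \tag{11}$$

If $T\le4T_1$, the same bound is trivial after increasing $C$.

By time $T$, step 3 has evaluated the first $D(T)$ slots. There is thus a constant $C_2$ such that

$$M_T\ge V_s\qquad\text{whenever }T\ge C_2\text{ and }T\ge C_2\,s\ln T. \tag{12}$$

Apply (11) at time $s=\lfloor T/(C_2\ln T)\rfloor$. Because $M_T=K$ implies $\tau_\epsilon\le T$, this proves (5).

Finally, the selector does not depend on $\epsilon$. Given $\kappa<1/\Gamma$, choose a positive $\kappa'\in(\kappa,1/\Gamma)$. Apply (5) with $T=2^j$ and $\epsilon=(1-\alpha)^{\lceil T^{\kappa'}\rceil}$. The failure probabilities are summable in $j$. Borel–Cantelli and the monotonicity of $\Delta_T$ complete the proof of Theorem 2. ∎

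### 7.3 Proof of the corollary

**Sample complexity.** For the upper bound, substitute $T=\lceil C(K/\delta)^{\Gamma_r+1}\rceil$ into (5). The extra power absorbs the logarithms.

For the lower bound, use (3) to choose $\beta\in(\beta_r,1)$ with $1/\beta\ge r-2\ln r$. Write $c_1,C_1$ for the constants in (4), and take $T=\lfloor(c_1K/(2\delta))^{1/\beta}\rfloor$. If $c$ is small enough, the condition $e^{-cK}\le\delta\le c$ ensures that $\delta<c_1$, $T\ge C_1$ and $K\ge C_1\ln T$. Then (4) gives $\mathbb P(\tau_\epsilon>T)>\delta$. The instance has $p=1$, so it also satisfies (1) for every smaller $p$.

**Expected cost for $r\ge3$.** For large $K$, take $T=\lfloor e^{K/C_1}\rfloor$ in (4). Then

$$\mathbb E[\tau_\epsilon]\ge T\,\mathbb P(\tau_\epsilon>T)\ge c_1T^{1-\beta}\ge c\,\epsilon^{-c}.$$

For bounded $K$, use $\tau_\epsilon\ge1$ and decrease $c$.

**Expected cost for $r\le2$.** It suffices to treat $r=2$. The tail bound (5) is then of order $1/T$ up to logarithms, so we need a second bound for very large $T$. We again cap levels at $K$.

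Put $\Lambda=\lceil C_2\ln T\rceil+1$ and $s_i=\lfloor\sqrt T\rfloor\Lambda^i$. If $T\ge T_2:=e^{CK^2}$ with $C$ large, then $s_{K+1}\le T$. For $0\le i\le K$, (12) shows that $M$ reaches $V_{s_i}$ by time $(\Lambda-1)s_i$. If $V$ does not increase, each of the remaining $s_i$ rounds before time $s_{i+1}$ starts from a tight time. By (1),

$$\mathbb P(V_{s_{i+1}}=V_{s_i}<K)\le e^{-p\lfloor\sqrt T\rfloor}.$$

If none of these events occurs for $i<K$, then $V_{s_K}=K$ and $M_T=K$. For $T\ge T_2$ we therefore have

$$\mathbb P(\tau_\epsilon>T)\le Ke^{-p\lfloor\sqrt T\rfloor}\le(\ln T)\,e^{-p\lfloor\sqrt T\rfloor}.$$

The sum of these probabilities is bounded independently of $K$. Using (5) for the smaller values of $T$ gives

$$\mathbb E[\tau_\epsilon]\le C+\frac{K^{\Gamma_2}}p\sum_{C\le T<T_2}\frac{(\ln T)^C}T\le C'K^{C'} .$$

This proves Corollary 3. ∎
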